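# The Exact Complexity of Deciding Whether Mixed-Strategy Simulation Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

When does the option of simulating an AI agent make both parties better off? We study the model of Kovařík, Sauerberg, Hammond, and Conitzer, in which one player can pay to learn the other's mixed strategy and then best-responds, breaking ties in the other's favour. They showed that deciding whether this option introduces a Pareto-improving equilibrium is NP-hard. We prove that the problem is $\Delta_2^p$-complete, both at a given cost and as the cost vanishes. For small costs, hardness holds already for generalised trust games with payoffs in $\{1,\dots,85\}$ in which pure-strategy simulation does help. The main tool shows that the equilibrium payoffs with and without simulation can be prescribed independently by two arbitrary bimatrix games. We also answer their open questions: deciding whether some equilibrium uses simulation is NP-complete, and finding an arbitrary equilibrium is PPAD-complete. On the positive side, whether simulation helps can be decided in polynomial time if either player has boundedly many actions, and we give an exact criterion for partial-trust games.

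## 1 Introduction

An AI agent can be copied and tested before anyone relies on it. Such testing may create trust, but it takes effort, and it may reveal only the probabilities with which the agent acts. Kovařík, Sauerberg, Hammond, and Conitzer [1] model this as costly *mixed-strategy simulation*.

A designer who could make simulation available needs to know whether it would help. The main computational result of [1, Theorem 4.2] is that this question is NP-hard, for five meanings of "help". That result comes without a matching upper bound, and the complexity of finding equilibria is left open. This paper settles both matters.

### 1.1 Illustrative Example

*Alice, Bob, and partial trust.* Bob sends a robot to play the following game from [1] against Alice.

| | Cooperate | Defect |
|---|---|---|
| Full Trust | 20, 20 | −100, 100 |
| Partial Trust | 10, 10 | −25, 25 |
| Walk Out | 0, 0 | 0, 0 |

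Without simulation, Alice walks out. Suppose she can pay a small amount to learn the robot's probability of defecting. If the middle row is absent, Bob raises this probability until Alice is indifferent about walking out, and the information is worthless to her. If the middle row is present, there is an equilibrium in which both profit [1].

*Two searches instead of one.* Now suppose that Alice and Bob have two possible ventures, each with many equilibria. The first runs without simulation, and the second only with it. Simulation helps if some equilibrium of the second beats every equilibrium of the first. Comparing the optima of two hard search problems is typical of the class $\Delta_2^p$.

*Making a venture depend on simulation.* To realise this scenario, we give Bob two ways to leave the second venture. One pays off if Alice simulates less than half of the time, and the other if she simulates more than half of the time. Bob uses neither in equilibrium, but together they fix her simulation rate. His robots also toss biased coins, and learning the bias repays Alice's cost exactly. The difficulty is to exclude all unintended equilibria.

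### 1.2 Outline and Contributions

Section 2 gives the background. Section 3 describes the equilibria of a simulation game by a linear complementarity system of polynomial size, in place of the exponential-size reduction in [1].

Section 4 contains the main results.

- For any two games with rational payoffs in $[-1,1]$, we build one trust game whose equilibria without simulation come from the first game and whose equilibria with simulation come from the second (Theorem 4.1).
- All five problems of [1] are $\Delta_2^p$-complete (Theorem 4.3). For the variant with a general welfare function, the upper bound assumes that the function is continuous and efficiently computable.
- With bounded payoffs and a promised inverse-polynomial margin, the Pareto variant is $\Theta_2^p$-complete (Proposition 4.4).
- Deciding whether a simulation equilibrium exists is NP-complete, and finding an arbitrary equilibrium is PPAD-complete (Theorem 4.5).

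Section 5 treats two tractable cases: games where one player has few actions, and partial-trust games. For the latter, we replace the sufficient condition of [1, Theorem 5.4] by a necessary and sufficient one. Sections 6 and 7 discuss related work and limitations. Full proofs are in the appendices.

## 2 Background

A **game** $G=(A,B)$ consists of two rational $m\times n$ matrices. Alice chooses a row and is paid by $A$. Bob chooses a column and is paid by $B$. We write $A_i,B_i$ for rows and NE for Nash equilibrium. For a mixed strategy $y$ of Bob, let
$$a^*(y)=\max_i A_iy,\qquad f(y)=\max\{B_iy : A_iy=a^*(y)\}.$$
A row attaining the second maximum is a **favourable best response**.

In a **pure-commitment equilibrium**, Bob chooses a pure strategy maximising $f$, and Alice plays a favourable best response. A game is a **generalised trust game** if every such outcome is strictly better for both players than every NE [1, 2].

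The class $\Delta_2^p$ is polynomial time with an NP oracle. Its subclass $\Theta_2^p$ allows only non-adaptive queries. Completeness of decision problems refers to polynomial-time many-one reductions. We use three known results.

- Deciding whether a Boolean formula is satisfiable and its lexicographically largest satisfying assignment sets the last variable to true is $\Delta_2^p$-complete [5].
- Deciding whether the minimum vertex cover of one graph is at most as large as that of another is $\Theta_2^p$-complete [6].
- Finding an NE of a bimatrix game is PPAD-complete [7].

## 3 Simulation Games

### 3.1 Definitions of Simulation Games

**Definition 3.1 (Mixed-strategy simulation [1]).** For a cost $c>0$, the game $G^c$ is defined as follows. Bob's pure strategies, called **robots**, are his mixed strategies $y$ in $G$. Alice either plays a row $i$ **blindly**, with payoffs $(A_iy,B_iy)$, or **simulates**, with payoffs $(a^*(y)-c,\ f(y))$. A **simulation equilibrium** is an NE of $G^c$ in which she simulates with positive probability.

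Bob may randomise over robots. In **pure-strategy simulation**, Alice instead pays to learn the realised column, and plays a favourable best response to it.

Every NE of $G$ is an NE of $G^c$, since simulating a known robot only wastes $c$. Conversely, if Alice never simulates in an NE of $G^c$, then averaging Bob's robots gives an NE of $G$ with the same payoffs.

As in [1], the problems $P_a,\dots,P_e$ ask whether $G^c$ has an NE that is strictly better than every NE of $G$ in terms of:

- (a) both players' payoffs;
- (b) Alice's payoff;
- (c) Bob's payoff;
- (d) a fixed welfare function $\Phi$, strictly increasing in each argument;
- (e) the smaller of the two payoffs.

For upper bounds, we assume that $\Phi$ is continuous and maps rationals to rationals in polynomial time. Its domain may be $\mathbb R^2$, or the positive quadrant if games are required to have positive payoffs. This covers the sum and the product. The lower bounds need only monotonicity.

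The cost can be **part of the input**, **fixed** to a positive rational, or **vanishing**. In the last case we ask whether the answer is yes for all sufficiently small $c$. Problem $P_a$ with vanishing cost asks whether simulation **introduces Pareto-improving NE**. Equilibria returned by algorithms are rational and have finite support.

### 3.2 A Compact Description of the Equilibria

**Proposition 3.2 (Patterns).** *To each game $G$ one can associate bit strings $\pi$ of polynomial length, called patterns, with the following properties.*

1. *Each pattern defines, in polynomial time, two polyhedra $X_\pi$ and $Z_\pi(c)$. A point of $X_\pi$ specifies a strategy $x$ of Alice and a number $v$. A point of $Z_\pi(c)$ specifies a number $u$.*
2. *The game $G^c$ has an NE with Alice's strategy $x$ and payoffs $(u,v)$ if and only if these values occur in $X_\pi\times Z_\pi(c)$ for some $\pi$. An NE with at most $m$ robots can be computed from any rational point of this product.*

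*Proof sketch.* Merge all robots with the same favourable best response. Bob's problem becomes one linear program, and a pattern records which complementary slackness conditions are tight. ∎

Call $\pi$ **feasible at $c$** if both polyhedra are non-empty. The largest values $u_\pi(c)$ and $v_\pi$ are then computable by linear programming. They are attained *simultaneously*, because they are optimised over different factors of a product.

**Lemma 3.3 (Small costs).** *One can compute in polynomial time a rational $c^*>0$ such that every pattern is either infeasible throughout $(0,c^*]$, or feasible throughout this interval with $u_\pi$ affine on it.*

## 4 Computational Results

### 4.1 Prescribing the Equilibria

**Theorem 4.1 (Two games in one).** *Let $H$ and $K$ be games with payoffs in $[-1,1]$, and let $F$ be a set of rows of $K$. One can construct in polynomial time a game $G=G(H,K,F)$ such that:*

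1. *The NE payoff profiles of $G$ are exactly those of $H$.*
2. *For every $c\in(0,1]$, the payoff profiles of simulation equilibria of $G^c$ are exactly those of the NE of $K$ that put no probability on $F$.*
3. *For every $c>0$, taking marginals in an NE of $G^c$ gives an NE of $H$ if Alice never simulates, and an NE of $K$ avoiding $F$ otherwise.*
4. *$G$ is a generalised trust game in which pure-strategy simulation introduces Pareto-improving NE.*

*The construction.* Let $K^+$ be $K$ played alongside matching pennies. That is, the players also choose coins $s,t\in\{-1,1\}$, and $st$ is added to Alice's payoff and subtracted from Bob's.

An action in $G$ consists of an action in $H$, an action in $K^+$, and a **mode**. Alice's modes are T (trust), W (walk out), and J (join). Bob's are C (cooperate), D (defect), J (join), and two tests U and L.

Let $(a,b)\in[-1,1]^2$ and $(\alpha,\beta)\in[-2,2]^2$ be the payoffs of the chosen actions in $H$ and $K^+$. Let $\varphi=1$ if Alice's row of $K$ is in $F$, and $\varphi=0$ otherwise. The payoffs in $G$ are:

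| Alice's payoff | C | D | J | U | L |
|---|---|---|---|---|---|
| **T** | $a+3$ | $a-3$ | $\alpha$ | $0$ | $-3$ |
| **W** | $a$ | $a$ | $\alpha$ | $0$ | $0$ |
| **J** | $a-1$ | $a-1$ | $\alpha$ | $-1$ | $-1$ |

| Bob's payoff | C | D | J | U | L |
|---|---|---|---|---|---|
| **T** | $5-a$ | $6-a$ | $2$ | $3$ | $2$ |
| **W** | $b$ | $b$ | $-3$ | $-2$ | $-3$ |
| **J** | $-14$ | $-14$ | $2\beta-2$ | $2\beta-3+\varphi$ | $2\beta+3$ |

*Proof sketch.* If Alice ever joins blindly, Bob must always join. The tests then force her to simulate with probability exactly $1/2$, and the players face the payoffs of $K^+$. If she never joins blindly but sometimes simulates, Bob's robots cooperate and defect equally often. His payoff after simulation then decreases with Alice's, so he gains by merging his robots into one. This rules out such equilibria and leaves only those of $H$. ∎

### 4.2 Deciding Whether Simulation Helps

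The next lemma adapts the satisfiability games of [9]. It stores an exponentially precise number in the equilibrium probabilities, which keeps the payoffs small. For $\sigma\in\{0,1\}^k$, write $\operatorname{val}(\sigma)=\sum_i2^{i-1}\sigma_i$.

**Lemma 4.2 (Formula games).** *Let $\psi$ be a CNF formula with $k$ variables. Let the score $g(\sigma)$ be either $2^{-k}\operatorname{val}(\sigma)$ or $\sum_i\sigma_i$. One can construct in polynomial time a symmetric game $\Gamma(\psi)$, with payoffs in $[-1,1]\cap\frac14\mathbb Z$, whose NE are exactly:*

- *a pure NE $(o,o)$, paying $-1/4$ to both players;*
- *for each satisfying assignment $\sigma$, one NE avoiding $o$, which reveals $\sigma$ and pays $g(\sigma)/(8k)$ to both players.*

Let $\mathcal T$ be the class of generalised trust games with payoffs in $\{1,\dots,85\}$ in which pure-strategy simulation introduces Pareto-improving NE.

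**Theorem 4.3 (Deciding whether simulation helps is $\Delta_2^p$-complete).** *Each of $P_a,\dots,P_e$ is $\Delta_2^p$-complete, whether the cost is part of the input, fixed, or vanishing. For vanishing cost, and for every fixed $c\le4$, hardness holds already on $\mathcal T$.*

*Proof sketch.* An NP oracle finds the best NE values of $G$. One more query asks for a pattern that beats them. For hardness, we put the satisfying assignments with a designated variable false into $H$, and those with it true into $K$. ∎

In particular, none of the five problems lies in NP or in coNP unless NP = coNP. The reduction compares exponentially close payoffs. The next result identifies the complexity when only larger improvements matter.

**Proposition 4.4 (Improvement by a margin).** *Fix $c\in(0,4]$. Given $G\in\mathcal T$ and a positive integer $q$ in unary, it is $\Theta_2^p$-complete to distinguish the following two cases: some NE of $G^c$ beats every NE of $G$ by at least $1/q$ for both players, or the answer to $P_a$ is no.*

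### 4.3 Finding Equilibria

**Theorem 4.5 (Solving simulation games).**

1. *Deciding whether a simulation equilibrium exists is NP-complete for input, fixed, and vanishing cost. For vanishing cost and fixed $c\le4$, hardness holds on $\mathcal T$.*
2. *For input or fixed cost, finding a simulation equilibrium when one exists is polynomial-time equivalent to finding a satisfying assignment of a satisfiable formula.*
3. *For input or fixed cost, finding an NE of $G^c$ is PPAD-complete.*

## 5 Games Where the Effect of Simulation Is Predictable

### 5.1 Few Actions

**Proposition 5.1 (One player has few actions).** *If $\min(m,n)$ is bounded by a constant, then $P_a,\dots,P_e$ and the existence of a simulation equilibrium are decidable in polynomial time, for input, fixed, and vanishing cost.*

### 5.2 Partial Trust

In a **partial-trust game**, Bob has two actions, C and D. Alice has an action WO with payoffs $(0,0)$ against both. She has at least one other action, and each such action $T$ satisfies
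$$A_{T,\mathrm C}>0>A_{T,\mathrm D},\qquad B_{T,\mathrm D}>B_{T,\mathrm C}>0.$$
These are conditions (1)–(3) of [1, Definition 5.2]. We do not need its conditions (4) and (5).

Identify a robot with its defection probability $\delta$. Let $\delta_1<\dots<\delta_r$ be the kinks of $a^*$ in $(0,1)$, and put $\delta_0=0$ and $\delta_{r+1}=1$. Write $f_i=f(\delta_i)$, let $i^*$ be the first index maximising $f_i$, and define
$$s_i=\frac{f_{i+1}-f_i}{\delta_{i+1}-\delta_i}.$$

**Theorem 5.2 (Exactly when simulation helps with partial trust).** *In a partial-trust game, the following are equivalent:*

1. *Mixed-strategy simulation introduces Pareto-improving NE.*
2. *A simulation equilibrium exists for some $c>0$.*
3. *The sequence $s_{i^*},\dots,s_r$ is not strictly decreasing.*

In Section 1.1, the sequence is $-90,-20$, so simulation helps. Without the middle row it has a single term, so simulation does not help. Theorem 5.4 of [1] concerns the case where $r\ge2$ and Bob's payoff from full trust is large. There $i^*\le1$ and $s_1<s_2$, so the criterion holds.

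## 6 Related Work

The closest work is [1], whose model and five decision problems we use. Its reduction builds on [10] and produces a game where simulation helps exactly when a graph has *no* large biclique. As a many-one reduction it therefore gives coNP-hardness. Theorem 4.3 implies both NP-hardness and coNP-hardness.

Kovařík, Oesterheld, and Conitzer [2] study pure-strategy simulation. They prove a coNP-hardness result, embed general games into simulation games, and show that equilibria move piecewise linearly with the cost. The last two results are precursors of Theorem 4.1 and Lemma 3.3. They also show that pure-strategy simulation helps in generalised trust games, under a tie-breaking assumption. Costly observation was studied earlier by Várdy [11] and by Morgan and Várdy [12].

Korzhyk, Conitzer, and Parr [4] give an iterative algorithm for games where a mixed commitment is observed with an exogenous probability. The polytope behind Proposition 3.2 is the one Conitzer and Korzhyk [3] use for commitment to correlated strategies.

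Lemma 4.2 follows the approach of Gilboa and Zemel [8] and Conitzer and Sandholm [9]. Proposition 5.1 uses the small-support argument of Lipton, Markakis, and Mehta [13]. Theorem 5.2 uses concave envelopes, as in Bayesian persuasion [14]. Krentel's problem has also been used to prove $\Delta_2^p$-hardness for team games [15].

## 7 Conclusion

Deciding whether mixed-strategy simulation helps is $\Delta_2^p$-complete. Knowing that the game is a trust game, that its payoffs are small integers, and that pure-strategy simulation helps does not make the question easier. Bounding the number of actions of either player does.

Our hard instances contain payoff ties and use the model's favourable tie-breaking. We make no claim about generic payoffs, for which cheap pure-strategy simulation is known to be tractable [2]. Whether the same holds for mixed-strategy simulation remains open.

## A Proofs for Section 3 (Basic Properties)

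**Proof of Proposition 3.2.** Let $Z$ be the polytope of tuples $z=(z_1,\dots,z_m)$, where $z_i\in\mathbb R^n_{\ge0}$, the total mass is one, and $(A_i-A_k)z_i\ge0$ for all $i,k$. Put $\bar z=\sum_iz_i$.

In the **compact game**, Bob chooses $z\in Z$ and Alice chooses $x\in\Delta(\{0,\dots,m\})$, where $0$ stands for simulation. An action $k\ge1$ pays $(A_k\bar z,B_k\bar z)$. Action $0$ pays $(\sum_iA_iz_i-c,\ \sum_iB_iz_i)$. Write $U_k(z,c)$ for Alice's payoff from action $k$.

Given a distribution $\mu$ over robots, let $\rho(y)$ be the first favourable best response to $y$, and set $z_i=\int_{\rho(y)=i}y\,d\mu$. Then $z\in Z$, and both players' payoffs against each action of Alice are preserved.

Conversely, given $z\in Z$, use the robot $z_i/\|z_i\|_1$ with probability $\|z_i\|_1$. Row $i$ is a best response to this robot. All payoffs are therefore preserved, except that Bob's payoff against simulation may increase.

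Hence Bob's optimal payoff against any $x$ is the same in both games. Both maps send equilibria to equilibria with the same payoffs, since a payoff that is already optimal cannot increase.

By linear programming duality, $(x,z)$ is an equilibrium of the compact game with payoffs $(u,v)$ exactly when $x$ and $z$ have mass one and, for some multipliers $\lambda$,
$$\begin{aligned}
x_k\ &\perp\ u-U_k(z,c),\\
\lambda_{ik}\ &\perp\ (A_i-A_k)z_i,\\
v-x_0B_{ij}-\sum_{k\ge1}x_kB_{kj}-\sum_{k\ge1}\lambda_{ik}(A_{ij}-A_{kj})\ &\perp\ z_{ij}.
\end{aligned}$$
Here $\perp$ means that both sides are non-negative and at least one is zero.

A pattern selects one side of each pair to be zero. The left sides involve only $(x,\lambda,v)$. The right sides involve only $(z,u)$ and $c$. Each group, with its mass constraint, defines a polyhedron, and these are $X_\pi$ and $Z_\pi(c)$. ∎

**Proof of Lemma 3.3.** Assume $X_\pi\ne\varnothing$. Some $x_k$ is then not forced to be zero, so $u=U_k(z,c)$ on $Z_\pi(c)$. Thus
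$$Q_\pi=\{(z,u,c):0\le c\le1,\ (z,u)\in Z_\pi(c)\}$$
is a bounded polytope.

By Cramer's rule, the coordinates of its vertices have denominators at most $2^\ell$, for an explicit polynomially bounded $\ell$ independent of $\pi$. Set $c^*=2^{-\ell-1}$. The projection of $Q_\pi$ to the $(c,u)$-plane is a possibly degenerate polygon with no vertex whose first coordinate lies in $(0,c^*]$. So either it has no point over this interval, or its upper boundary over the whole interval is one segment. ∎

## B Proof of Theorem 4.1 (Prescribing the Equilibria)

Write $y_{\mathrm C},y_{\mathrm D},y_{\mathrm J},y_{\mathrm U},y_{\mathrm L}$ for the mode probabilities of a robot $y$.

Alice's choices in $H$ and $K^+$ contribute the same amount to her payoff in all three modes. Relative to W, mode T gains $3(y_{\mathrm C}-y_{\mathrm D}-y_{\mathrm L})$, and mode J gains $-(1-y_{\mathrm J})$. Consequently:

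- T is an optimal mode exactly when $y_{\mathrm C}\ge y_{\mathrm D}+y_{\mathrm L}$.
- J is an optimal mode exactly when $y_{\mathrm J}=1$. In that case T is optimal too, and it gives Bob $2\ge2\beta-2$.

In particular, every robot has a favourable best response in mode T or W. Robots entirely in mode J, U, or L have $f=2$, $3$, or $-3$, respectively.

Fix $c>0$ and an NE of $G^c$. Let $p$ be the probability of simulation. Let $x_{\mathrm T},x_{\mathrm W},x_{\mathrm J}$ be the probabilities of blind play in each mode, and let $x_F$ be the probability of blind play in mode J with a row in $F$. Statements about the robots that Bob uses hold almost surely.

**Claim B.1.** *If $x_{\mathrm J}>0$, then $p=1/2$, and the marginals form an NE of $K$ that avoids $F$ and has the same payoffs.*

*Proof.* Mode J is optimal against Bob's average robot, so all his robots are entirely in mode J. Switching such a robot to U or to L must not be profitable. These two conditions read
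$$p+x_{\mathrm T}+x_{\mathrm W}+x_F-x_{\mathrm J}\le0,\qquad 5x_{\mathrm J}-5p\le0.$$
They force $x_{\mathrm T}=x_{\mathrm W}=x_F=0$ and $p=x_{\mathrm J}=1/2$.

Any robot in mode J now gives Bob the expectation of $\frac12(2\beta-2)+\frac12\cdot2=\beta$ against Alice's conditional blind strategy. Her blind payoff is $\alpha$. So that strategy and Bob's average robot induce an NE of $K^+$ with the same payoffs. Payoffs in $K^+$ are sums of two components, so the marginals are equilibria of $K$ and of matching pennies. The latter contributes zero. ∎

**Claim B.2.** *If $x_{\mathrm J}=0$, then $p=0$.*

*Proof.* Suppose $p>0$. Call a robot **balanced** if $y_{\mathrm C}=y_{\mathrm D}=1/2$. For any robot $y$, let $\eta$ be its marginal on the columns of $H$, and let $e=y_{\mathrm J}+y_{\mathrm U}+y_{\mathrm L}$. Write $h(\eta)=\max_kA^H_k\eta$.

Let $y'$ be a balanced robot with the same marginal $\eta$. It gives Bob
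$$B^H_k\eta,\qquad \tfrac{11}2-A^H_k\eta,\qquad \tfrac{11}2-h(\eta)$$
against, respectively, blind W with row $k$ of $H$, blind T with row $k$, and simulation. We compare $y$ with $y'$ in these three cases.

*Against blind W*, the robot $y$ gives at most $B^H_k\eta$, since the entries for J, U, and L are below $-1$.

*Against blind T*, it gives at most $5-A^H_k\eta+y_{\mathrm D}$. So $y'$ is at least as good whenever $y_{\mathrm D}\le1/2$.

*Against simulation*, $y'$ is strictly better unless $y$ is balanced. If the favourable response to $y$ has mode W, then $f(y)\le1<f(y')$. If it has mode T, then $y_{\mathrm D}\le1/2$. Let $\eta_0$ be the part of $\eta$ contributed by modes C and D. Alice's row maximises $A^H_k\eta_0$, and $h(\eta)\le h(\eta_0)+e$. Therefore
$$f(y)\le5(1-e)-h(\eta_0)+y_{\mathrm D}+3e\le5-h(\eta)+y_{\mathrm D}-e.$$
This is below $f(y')$ unless $y_{\mathrm D}=1/2$ and $e=0$.

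Since $p>0$, an unbalanced robot can be optimal only if $y_{\mathrm D}>1/2$ and $x_{\mathrm T}>0$. If Bob used such robots, his average robot would defect with probability above $1/2$. Mode T would not be optimal, contradicting $x_{\mathrm T}>0$. So all his robots are balanced.

Alice's best-response payoff against a balanced robot is $h(\eta)$. Because she is willing to simulate,
$$\mathbb E\,h(\eta)-h(\mathbb E\eta)\ge c.$$
On balanced robots, Bob's payoff is an affine function of $\eta$ minus $p\,h(\eta)$. Replacing his robots by their average thus gains him at least $pc>0$, a contradiction. ∎

**Claim B.3.** *If $x_{\mathrm J}=p=0$, the marginals form an NE of $H$ with the same payoffs.*

*Proof.* Against T and W, switching from J, U, or L to D strictly benefits Bob. If $x_{\mathrm T}>0$, so does switching from C to D. He would then use only D, against which T is not optimal. Hence Alice uses only W, and Bob uses only C and D. The payoffs are $(a,b)$, and optimality of the $H$-coordinates gives the claim. ∎

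These three claims prove part 3. Conversely, any NE of $H$, played in modes (W, D), is an NE of $G$. Since NE of $G$ are NE of $G^c$ with $p=0$, part 1 follows. The next claim completes part 2.

**Claim B.4.** *Let $c\le1$, and let $(\xi,\zeta)$ be an NE of $K$ with $\xi(F)=0$ and payoffs $(v_1,v_2)$. Then $G^c$ has a simulation equilibrium with these payoffs.*

*Proof.* Alice simulates with probability $1/2$. Otherwise she plays mode J, the strategy $\xi$, and an independent fair coin. Bob chooses uniformly between two robots. Both play mode J and $\zeta$, with an independent coin whose mean is $c$ for one robot and $-c$ for the other. The $H$-coordinates are arbitrary.

Alice's best blind payoff is $v_1$, and her blind strategy attains it. Simulation gives $v_1+c-c=v_1$. Bob receives $v_2$.

Consider any robot $y$ of Bob, with a favourable response in mode T or W. Against Alice's blind strategy, $\varphi=0$ and every column has expected $\beta$ at most $v_2$. Also $v_2\ge-1$. Twice Bob's gain from deviating to $y$ is therefore at most the $y$-average of the relevant row below.

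| Response | C | D | J | U | L |
|---|---|---|---|---|---|
| W | $-11$ | $-11$ | $-5$ | $-5$ | $0$ |
| T | $-5$ | $-5$ | $0$ | $0$ | $5$ |

The first average is non-positive. So is the second, since response T requires $y_{\mathrm L}\le y_{\mathrm C}$. ∎

**Proof of part 4.** A pure commitment in mode C gives Bob at least $4$ and Alice at least $2$. Every other pure commitment gives Bob at most $3$. By part 1, NE payoffs are at most $1$. So $G$ is a generalised trust game.

Now consider pure-strategy simulation at a cost $c<1/2$. Restrict Alice to simulation and mode T, and Bob to pure strategies in modes C and D. Take any NE of this finite game.

If Alice always simulates, Bob never defects. Otherwise some T-action is as good as simulation. Against every D-column, that action falls short of the best response by at least $3$. In both cases, Bob defects with probability at most $c/3$.

Mode T is then optimal among blind modes, so Alice has no profitable deviation in the full game. Bob gets at least $4$ from C and at most $3$ from J, U, or L, so he has none either. Alice receives at least $-1+3(1-2c/3)>1$, and Bob receives at least $4$. Both beat every NE of $G$. ∎

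## C Proofs for Sections 4.2 and 4.3 (Complexity Results)

**Proof of Lemma 4.2.** Put $N=2k$ and $I=\{1,\dots,N\}\times\{+,-\}$. For $i\le k$, identify $(i,+)$ and $(i,-)$ with the literals of variable $i$, and say that they **conflict**. For $w\in\mathbb R^I$, put $M_i=w_i^++w_i^-$. Consider the constraints
$$\begin{aligned}
&M_i=M_N &&(i<N),\\
&\textstyle\sum_{\ell\in C}w_\ell\ge M_N &&(C\text{ a clause of }\psi),\\
&2w_{k+1}^+=w_1^+,\qquad 2w_{k+i}^+=w_{k+i-1}^++w_i^+ &&(2\le i\le k).
\end{aligned}$$
Write them as a list of inequalities $t\cdot w\le0$, called **tests**. All coefficients are integers in $[-2,2]$.

Suppose $w,w'\in\Delta(I)$ pass all tests, and no element of one support conflicts with an element of the other. Each $M_i$ equals $1/N$. For each variable, both vectors must put this mass on the same single literal. This defines an assignment $\sigma$, which satisfies $\psi$ by the clause tests. The recurrence determines all other coordinates. So $w=w'=:w^\sigma$, with
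$$(w^\sigma)_N^+=2^{-k}\operatorname{val}(\sigma)/N.$$
Conversely, every satisfying assignment gives such a vector.

Each player's actions are the elements of $I$, the tests, and an action $o$. Define the payoff $R(r,s)$ for playing $r$ against $s$ by:

- $R(o,s)=0$ for every $s$;
- $R(r,s)=-3$ if $r\ne o$ and $s\notin I$;
- $R(t,j)=t_j$ for a test $t$ and $j\in I$;
- $R(i,j)=-1$ if $i,j\in I$ conflict, and $R(i,j)=0$ for other $i,j\in I$.

The sum $R(r,s)+R(s,r)$ is never positive. It is zero only for $(o,o)$ and for non-conflicting pairs in $I$. Each player can guarantee zero with $o$. So in any NE both receive zero, and only these pairs occur.

Either both players choose $o$, or both supports lie in $I$ without mutual conflicts. In the latter case no test is profitable, so the NE is $(w^\sigma,w^\sigma)$ for a satisfying $\sigma$. All these profiles are indeed equilibria.

Finally, replace $R(r,s)$ by $(R(r,s)+\gamma(s))/4$. A term depending only on the opponent's action does not affect equilibria. Set $\gamma(o)=-1$. For the first score, set $\gamma=1$ on $(N,+)$. For the second, set $\gamma=1$ on the positive literals. Set $\gamma=0$ elsewhere. The payoffs are now as stated. ∎

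**Rescaling.** If $H$ and $K$ have payoffs in $[-1,1]\cap\frac14\mathbb Z$, then $G(H,K,F)$ has payoffs in $[-14,7]\cap\frac14\mathbb Z$. Multiplying by $4$ and adding $57$ gives a game in $\mathcal T$. For this game, Theorem 4.1(2) holds for all $c\le4$, with correspondingly transformed payoffs. For a larger fixed cost, multiply the payoffs further by $\lceil c\rceil$. The hardness proofs for Theorem 4.3, Proposition 4.4, and Theorem 4.5(1–2) end with this rescaling.

**Proof of Theorem 4.3.** *Hardness.* Take an instance of Krentel's problem, with last variable $z$. Convert it to a CNF formula $\psi$ using auxiliary variables whose values are determined by the original ones. Number the variables so that the auxiliary ones are least significant in $\operatorname{val}$ and the original lexicographic order is preserved. The answer is yes exactly when $\psi$ is satisfiable and its satisfying assignment of largest value sets $z$ to true.

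Using the first score, take
$$H=\Gamma(\psi\wedge\neg z),\qquad K=\Gamma(\psi\wedge z),\qquad F=\{o\}.$$
By Theorem 4.1, the NE payoffs of $G$ are those of $(o,o)$ and of the satisfying assignments with $z$ false. The simulation equilibria have the payoffs of the satisfying assignments with $z$ true, for every cost in the stated range. All other equilibria of $G^c$ have NE payoffs of $G$.

In each of these equilibria the two players receive the same payoff, so the five criteria coincide. They hold exactly when some satisfying assignment with $z$ true exceeds all those with $z$ false. This is the required condition.

*Membership.* The NE payoffs of $G$ are those arising from patterns that force $x_0=0$, at cost $1$, say. We compute the maxima of $u$, $v$, $\Phi(u,v)$, and $\min(u,v)$ over these NE. By monotonicity, each is the maximum over patterns of a rational number computable in polynomial time. Binary search and prefix search with an NP oracle find a maximising pattern, and hence the exact maximum.

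For a given cost, one more NP query asks whether some feasible pattern has $(u_\pi(c),v_\pi)$ strictly above the relevant maxima.

For vanishing cost, consider a pattern feasible at $c^*$. Solving linear programs at $c^*$ and $c^*/2$ gives coefficients with $u_\pi(c)=\rho_0+\rho_1c$ on $(0,c^*]$. Criteria (a), (b), (c), and (e) are conjunctions of inequalities $v_\pi>\theta$ and $u_\pi(c)>\theta'$. The latter holds for all small $c$ if $\rho_0>\theta'$, or if $\rho_0=\theta'$ and $\rho_1>0$. Otherwise it fails for all small $c$.

Likewise, $\Phi(u_\pi(c),v_\pi)>\theta$ holds for all small $c$ if $\Phi(\rho_0,v_\pi)>\theta$, or if equality holds and $\rho_1>0$. Otherwise it fails for all small $c$. This uses continuity and strict monotonicity.

Thus each pattern eventually always succeeds or eventually always fails, and we can tell which in polynomial time. There are finitely many patterns. So the answer is yes exactly when one pattern succeeds for all small $c$, which is again one NP query. ∎

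**Proof of Proposition 4.4.** For each pair $(\theta_1,\theta_2)$ of multiples of $1/q$ in $[1,85]$, ask three NP queries:

- Does some NE of $G$ pay Alice more than $\theta_1$?
- Does some NE of $G$ pay Bob more than $\theta_2$?
- Does some NE of $G^c$ exceed both thresholds?

Accept if some pair receives the answers no, no, yes. Acceptance implies a yes answer to $P_a$. If an improvement by $1/q$ exists, rounding the best NE payoffs up to the grid gives an accepting pair. The queries are non-adaptive.

For hardness, take two graphs with minimum vertex covers of sizes $\kappa_1$ and $\kappa_2$. Pad both with isolated vertices to the same size $k$. Let $\psi_i$ have a variable for each vertex of graph $i$, and the clause $\neg x\vee\neg y$ for each edge $xy$. With the second score, the best NE of $\Gamma(\psi_i)$ pays $(k-\kappa_i)/(8k)$.

In $G(\Gamma(\psi_1),\Gamma(\psi_2),\{o\})$, simulation helps exactly when $\kappa_1>\kappa_2$. After rescaling, the margin is then at least $1/(2k)$. Since $\Theta_2^p$ is closed under complement, hardness follows from [6]. ∎

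**Proof of Theorem 4.5.** A simulation equilibrium exists exactly when some feasible pattern has $\max_{X_\pi}x_0>0$. For vanishing cost, test feasibility at $c^*$. This gives membership in NP, and linear programming turns such a pattern into an equilibrium.

For hardness, let $H$ be the $1\times1$ game with payoffs $(-1,-1)$, and take $K=\Gamma(\psi)$ and $F=\{o\}$. By Theorem 4.1, simulation equilibria exist exactly when $\psi$ is satisfiable, and each reveals a satisfying assignment. This proves parts 1 and 2.

For part 3, a proposed equilibrium can be verified in polynomial time, using Bob's linear program from Appendix A. Any NE of $G$ is a solution, so the problem is in PPAD.

For hardness, scale an arbitrary game $H$ into $[-1,1]$. Let $K$ be a $1\times1$ game whose only row is in $F$. By Theorem 4.1(3), for every $c>0$, every NE of $G(H,K,F)^c$ yields an NE of $H$. Hardness follows from [7]. ∎

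## D Proofs for Section 5 (Tractable Cases)

**Proof of Proposition 5.1.** Let $d=\min(m,n)$. Each vertex of $Z$ has a single non-zero block $z_i$, which is a vertex of the set of robots to which row $i$ is a best response. In standard form, this set has $m$ independent equations and $m+n-1$ variables. It therefore has at most $\binom{m+n-1}{m}\le(m+n)^d$ vertices, which can be listed in polynomial time.

The compact game is thus the mixed extension of a bimatrix game of polynomial size. In each payoff matrix, the blind rows have rank at most $d$, and simulation adds one row.

Take any equilibrium and apply Carathéodory's theorem twice. Bob's support can be reduced to at most $d+2$ of its elements without changing Alice's payoff vector. Alice's blind support can be reduced to at most $d+1$ of its elements without changing its total mass or Bob's payoff vector. The result is an equilibrium with the same payoffs and the same simulation probability.

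It therefore suffices to enumerate $(m+n)^{O(d^2)}$ pairs of supports. Each pair defines a product of two polyhedra, with $c$ appearing only as an additive term in Alice's payoff from simulation. The proof of Lemma 3.3 and the tests in Appendix C apply with these pairs in place of patterns. Enumeration replaces the oracle. ∎

**Proof of Theorem 5.2.** If Alice trusts with positive probability in the base game, Bob's only best response is D, to which her only best response is WO. So all NE of $G$ pay $(0,0)$, and statement 1 implies statement 2. Note that $r\ge1$, and that $a^*$ is positive on $[0,\delta_r)$ and zero on $[\delta_r,1]$. Consider the condition:

$(*)$ For some $t\ge0$, the quantity $f_i+t\delta_i$ is maximised at two indices that differ by at least two.

*Statement 2 implies $(*)$.* If Alice simulates with probability $p>0$, Bob's payoff from $\delta$ is a constant plus $p\,(f(\delta)+t\delta)$. Here $t\ge0$, because defection never hurts him against blind play.

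A favourable best response at a point of $(\delta_i,\delta_{i+1})$ is a best response on all of $[\delta_i,\delta_{i+1}]$. So $f$ at that point is at most the linear interpolation of $f_i$ and $f_{i+1}$. Bob's maximum is therefore attained at some $\delta_i$, and an interior point is optimal only if both endpoints are.

If $(*)$ fails, all optimal robots lie in one interval $[\delta_i,\delta_{i+1}]$. A single action is a best response to all of them, so simulating is strictly worse than playing that action blindly. This contradicts $p>0$.

*Condition $(*)$ implies statement 1.* Let $i$ and $j\ge i+2$ be maximisers for $t$. Let $T$ be a best response on $[\delta_i,\delta_{i+1}]$. Since $i<r$, we have $T\ne\mathrm{WO}$, so $\kappa=B_{T,\mathrm D}-B_{T,\mathrm C}>0$. Write $A_T(\delta)$ and $B_T(\delta)$ for the payoffs of $T$ against robot $\delta$.

Alice simulates with probability $p=\kappa/(\kappa+t)$ and otherwise plays $T$. Then $(1-p)\kappa=pt$, so the robots $\delta_i$ and $\delta_j$ are both optimal for Bob. He uses $\delta_j$ with probability
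$$\frac{c}{a^*(\delta_j)-A_T(\delta_j)},$$
and $\delta_i$ otherwise. The denominator is positive, because $\delta_{i+1}$ is a kink and $\delta_j>\delta_{i+1}$.

For small $c$, his average robot $\bar\delta$ lies in $[\delta_i,\delta_{i+1})$. So $T$ is a best blind action, and simulation gains exactly $c$ over it before the cost is paid. This is an equilibrium. Alice receives $a^*(\bar\delta)>0$, and Bob receives at least $B_T(\delta_i)>0$.

*Condition $(*)$ is equivalent to statement 3.* For $t\ge0$, no index below $i^*$ maximises $f_i+t\delta_i$. If the slopes $s_{i^*},\dots,s_r$ strictly decrease, there are at most two maximisers and they are adjacent, so $(*)$ fails.

Conversely, suppose $(*)$ fails. Consider the upper concave hull of the points $(\delta_i,f_i)$ with $i\ge i^*$. Each edge has some slope $-t\le0$, and its endpoints maximise $f_i+t\delta_i$. So every edge joins adjacent indices. Every point is then a vertex of the hull, and the slopes strictly decrease. ∎
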